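\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Reg}{\mathrm{Regret}_{[1:T]}}
\newcommand{\CCV}{\mathrm{CCV}_{[1:T]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cumulative Constraint Violation of OGD+Projection\\ under the Best Possible Step-Size Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization, the OGD+Projection algorithm takes a gradient step and projects on to the intersection of the constraints seen so far. Balasundaram, Mahendran and Vaze showed that with the standard step size its cumulative constraint violation (CCV) in $\R^d$ can be $\Omega(T^{\frac{d-1}{2d}})$. We ask how much of this is due to the step size, which we allow to be an arbitrary function of everything observed. For every fixed $d\ge3$, we show that the least worst-case CCV of a step-size rule with regret $O(\sqrt T)$ is $\tilde\Theta(T^{1/2-2^{1-d}})$. More generally, at regret $R\ge \sqrt T$ it is $\tilde\Theta((T/R)^{1-2^{2-d}})$. For $d=2$, we give a rule with regret $O(\sqrt T)$ and CCV $\tilde O(T^{1/8})$. Consequently, the $\Omega(T^{\frac{d-1}{2d}})$ bound extends to all step-size rules with regret $O(\sqrt T)$ when $d\ge4$, and fails to do so when $d=2,3$.
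\end{abstract}

\section{Introduction}

An instance of constrained online convex optimization (COCO) lasts for $T$ rounds. In round $t$ the learner plays a point $x_t$ of the unit ball $\BB\subset\R^d$, and is then shown two convex $1$-Lipschitz functions, a cost $f_t$ and a constraint $g_t$. The sets
\[
S_0=\BB,\qquad S_t=S_{t-1}\cap\{x: g_t(x)\le0\}
\]
are convex and nested, and $S_T$ is assumed to be nonempty. The learner is judged by its static regret and its cumulative constraint violation (CCV),
\[
\Reg=\max_{u\in S_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
\CCV=\sum_{t=1}^T (g_t(x_t))^+ .
\]
The OGD+Projection algorithm has one free parameter per round, its step size. This paper determines how small the CCV can be made by choosing that parameter as well as possible.

\subsection{Prior Work}

\textbf{(A) Upper bounds:} Regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$ was obtained in \cite{SV24}, and regret $\tilde O(\sqrt{dT}+R)$ with CCV $\tilde O(dT/R)$ in \cite{SV25}. OGD+Projection, which runs online gradient descent \cite{Z03} on the sets $S_t$ with step size of order $1/\sqrt t$, was proposed in \cite{VS25}. Its regret is $O(\sqrt T)$. Its CCV was bounded by $O(T^{1/3})$ for $d=2$ in \cite{BMV26a}, and by $O(\sqrt T)$ for every fixed $d$ in \cite{SS26}. An algorithm based on convex body chasing attains the latter rates with polynomial dependence on $d$ \cite{SC26}.

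\noindent\textbf{(B) Lower bounds:} The closest work is \cite{BMV26b}, where OGD+Projection with $\eta_t=2/\sqrt t$ is shown to have CCV $\Omega(T^{\frac{d-1}{2d}})$. The cost functions there lead the iterate through well-separated points on concentric spheres, and a tangent halfspace removes each point when the iterate reaches it. The gradients are computed from the step sizes, so that the iterate lands exactly on each point. The argument therefore does not apply to a learner that may stand still or overshoot after seeing the gradient.

\subsection{Our Contributions}

For $d\ge3$ we find, up to logarithmic factors, the optimal trade-off between regret and CCV over all step-size rules. At regret $O(\sqrt T)$, the exponents of $T$ in the CCV compare as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d=5$ & any $d\ge3$\\
\midrule
Standard step size, upper bound \cite{BMV26a,SS26} & $1/3$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
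Standard step size, lower bound \cite{BMV26b} & $1/4$ & $1/3$ & $3/8$ & $2/5$ & $1/2-1/(2d)$\\
Best step-size rule (this paper) & $\le1/8$ & $1/4$ & $3/8$ & $7/16$ & $1/2-2^{1-d}$\\
\bottomrule
\end{tabular}
\end{center}
Thus changing only the step size improves polynomially on all the upper bounds in (A), in every fixed dimension $d\ge2$. For $d=2,3$ it even goes below the lower bound of \cite{BMV26b}. In the other direction, for $d\ge5$ every rule is subject to a stronger lower bound than the one in \cite{BMV26b}.

Our lower bound concerns this family of algorithms, and not all algorithms for COCO. Our rule knows $T$ and computes centroids, and we make no claim about its running time. We do not know whether the exponent $1/8$ for $d=2$ is optimal.

\section{OGD+Projection Algorithm with a Step-Size Rule}

Write $\PP_S$ for the Euclidean projection on to $S$, and $\nabla_t$ for a subgradient of $f_t$ at $x_t$ with $\|\nabla_t\|\le1$. The algorithm plays
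\begin{equation}\label{eq:alg}
x_{t+1}=\PP_{S_t}(x_t-\eta_t\nabla_t).
\end{equation}
A \emph{step-size rule} chooses $x_1\in\BB$, and chooses each $\eta_t\in[0,\infty)$ as an arbitrary function of $T$ and $f_1,g_1,\dots,f_t,g_t$. Fixed schedules, scalar AdaGrad, Polyak steps and line searches are all of this form.

Throughout, $d\ge2$ is fixed and $T$ is large enough in terms of $d$. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$. Put
\[
\alpha_2=\tfrac14,\qquad \alpha_d=1-2^{2-d}\quad(d\ge3).
\]

\begin{theorem}\label{thm:lower}
For $d\ge3$ there is $c_d>0$ such that the following holds whenever $\sqrt T\le R\le c_dT$. For every step-size rule there is an instance with linear costs on which $\Reg>R$ or $\CCV\ge c_d(T/R)^{\alpha_d}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $d\ge2$ and $\sqrt T\le R\le T$, there is a deterministic step-size rule that on every instance has
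\[
\Reg\lesssim R,\qquad \CCV\lesssim (T/R)^{\alpha_d}\log^3T+(\log T)^{3/(1-\alpha_d)}.
\]
\end{theorem}

Theorem \ref{thm:lower} is proved with a single adaptive adversary that succeeds against every sequence of step sizes. It therefore also holds, with probability one, for randomized rules facing an adaptive adversary.

Theorem \ref{thm:upper} rests on the following geometric statement. It says that a path which always moves towards a set $U$ cannot be cut often by hyperplanes that pass close to all of $U$.

\begin{theorem}\label{thm:geom}
Let $U\subset2\BB$ be compact and nonempty. Let $x_1,\dots,x_{J+1}\in\BB$, where $J\le T$, satisfy $\sum_t\|x_{t+1}-x_t\|\le L$ for some $L\in[1,4T]$. For each $t$ in a set $I\subseteq[J]$, let $\lambda_t$ be an affine function with unit gradient such that $p_t:=-\lambda_t(x_t)>0$ and $\lambda_t(x_s)\ge0$ for all $s>t$. Put $W_t=p_t+\max_U|\lambda_t|$, and suppose that:
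\begin{enumerate}
\item For every $t\le J$, some $c_t\in U$ satisfies $\|x_{t+1}-c_t\|^2\le\|x_t-c_t\|^2+6/T$.
\item $\displaystyle\sum_{t\in I}\frac{p_tW_t}{T^{-1}+\max_{u\in U}\|x_t-u\|}\lesssim1$.
\end{enumerate}
Then $\sum_{t\in I}p_t\lesssim L^{\alpha_d}\log^2T$.
\end{theorem}

We prove Theorem \ref{thm:geom} in Section \ref{sec:geom}, after Theorems \ref{thm:lower} and \ref{thm:upper}.

\subsection{Construction of the lower bound instance}

We keep from \cite{BMV26b} the idea of layers of points that are removed one at a time by halfspaces. Here, however, all the bounding hyperplanes pass through one feasible point, the apex. The learner pays regret for as long as it stays far from the apex, and the gradients allow it to approach the apex only by visiting every point.

\paragraph{Constraint sets.}
Let $m=d-2\ge1$, let $M$ be a large $2^m$-th power of an integer, and put $M_j=M^{2^{-j}}$. Then $M_j^2=M_{j-1}$ and $(M_1\cdots M_j)M_j=M$. For a layer $l\in\{0,\dots,M\}$ and a vector $k\in\prod_{j=1}^m\{0,\dots,M_j-1\}$, define a point of $\R^d$ and a linear form by
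\begin{align*}
z(l,k)&=\Big(1,\frac{M_1k_1}{M},\dots,\frac{M_mk_m}{M},\frac{\|k\|^2+l}{M}\Big),\\
F_{l,k}(y)&=\frac{\|k\|^2-l-1}{M}\,y_1-\sum_{j=1}^m\frac{2k_j}{M_j}\,y_{j+1}+y_d .
\end{align*}
All these points and forms have norm $\asymp1$, and
\begin{equation}\label{eq:F}
F_{l,k}(z(l',k'))=\frac{\|k-k'\|^2+l'-l-1}{M}.
\end{equation}
List the pairs $(l,k)$ with $l<M$ in lexicographic order. There are $P=M\cdot M_1\cdots M_m=M^{1+\alpha_d}$ of them. Let $z_i$ and $F_i$ belong to the $i$th pair, put $v_i=z_i/\|z_i\|$, and define the closed convex cones
\[
K_0=[0,\infty)^d,\qquad K_i=K_{i-1}\cap\{F_i\ge0\}.
\]

\begin{proposition}\label{prop:track}
We have $v_i\in K_{i-1}$ and $\dist(v_i,K_i)\asymp1/M$ for all $i$. Moreover, $\sum_{i<P}\angle(v_i,v_{i+1})\lesssim M$.
\end{proposition}

\begin{proof}
By \eqref{eq:F}, $F_i(z_{i'})\ge0$ for $i'>i$, and $F_i(z_i)=-1/M$. This gives the first claim and the lower bound on the distance. If $z_i=z(l,k)$, then $z(l+1,k)\in K_i$ is at distance $1/M$ from $z_i$, which gives the upper bound.

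Consider a transition that increments $k_j$ and resets $k_{j+1},\dots,k_m$. Since $M_{j'}^2\le M_j$ for $j'>j$, it moves the point by $O(M_j/M)$. There are at most $M\cdot M_1\cdots M_j$ such transitions, so their total length is $O(M)$. The fewer than $M$ changes of layer have length $O(1)$ each. Finally, $\angle(v_i,v_{i+1})\lesssim\|z_i-z_{i+1}\|$, because all the points have norm at least $1$.
\end{proof}

\paragraph{Cost functions.}
The next lemma says that, whatever the step size, the learner approaches the apex no faster than a logarithmic spiral heading for the current target. The extremal step in it is the Polyak step. A related chain of points is used against that particular step size in \cite[Appendix A.3]{CB23}.

\begin{lemma}\label{lem:steer}
Let $K$ be a closed convex cone, let $v\in K$ be a unit vector, and let $0<\vartheta<\pi/2$. Suppose that $0\ne x\in K\cap\BB$ and $\vartheta\le\angle(x,v)\le\pi/2$. Then there is a unit vector $a$ with $\ip{a}{x}=\|x\|\sin\vartheta$ and the following property. For every $\eta$, the point $x^+=\PP_{K\cap\BB}(x-\eta a)$ is nonzero, and either $\|x^+\|=1$ or
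\[
\log\|x^+\|-\tan\vartheta\cdot\angle(x^+,v)\ \ge\ \log\|x\|-\tan\vartheta\cdot\angle(x,v).
\]
\end{lemma}

\begin{proof}
Let $\bar v\in K$ be the unit vector at angle $\vartheta$ from $x$ on the arc from $x/\|x\|$ to $v$. Define the unit vector $a\perp\bar v$ by $x/\|x\|=\bar v\cos\vartheta+a\sin\vartheta$.

Put $y=\PP_K(x-\eta a)$. The residual $x-\eta a-y$ lies in the polar cone of $K$ and is orthogonal to $y$. So it is normal to $K$ along the whole ray through $y$, and hence $x^+=y/\max(1,\|y\|)$. As $\bar v\in K$, it also follows that
\[
\ip{y}{\bar v}\ge\ip{x-\eta a}{\bar v}=\|x\|\cos\vartheta>0 .
\]
Let $\varphi=\angle(y,\bar v)<\pi/2$. Convexity of $-\log\cos$ gives
\[
\log\|y\|-\log\|x\|\ge\log\cos\vartheta-\log\cos\varphi\ge(\varphi-\vartheta)\tan\vartheta .
\]
The triangle inequality gives $\angle(y,v)-\angle(x,v)\le\varphi-\vartheta$. Since $x^+=y$ unless $\|x^+\|=1$, the lemma follows.
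\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

\begin{proof}
We specify the sets $S_t$ and take $g_t=\dist(\cdot,S_t)$. Given $x_1$, choose $u$ with $\|u\|=1/2$ and $\ip{u}{x_1}\le0$, so that $\|x_1-u\|\ge1/2$. Rotate the construction so that $v_1$ points along $x_1-u$. In round $1$, show the zero cost and $S_1=u+\frac12(K_0\cap\BB)$. Then $x_2=u+v_1/2$. From now on we put the origin at $u$ and double all lengths, which changes regret and CCV by a factor of $2$. In these coordinates $S_1=K_0\cap\BB$ and $x_2=v_1$.

Let $\vartheta=\frac12\min_i\dist(v_i,K_i)\asymp1/M$. The adversary runs phases $i=1,\dots,P$. A round $t$ of phase $i$ is of one of two kinds.
\begin{itemize}
\item \emph{Steering round}, if $\angle(x_t,v_i)\ge\vartheta$. The set remains $K_{i-1}\cap\BB$, and $f_t=\ip{a}{\cdot}$, where $a$ is given by Lemma \ref{lem:steer} for $(K_{i-1},v_i,x_t)$. The lemma applies because angles within $K_0$ are at most $\pi/2$.
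\item \emph{Cutting round}, otherwise. The cost is zero, $S_t=K_i\cap\BB$, and the phase ends.
\end{itemize}
After phase $P$, the costs are zero and the set does not change. During phase $i$, consider
\[
\Psi_t=\log\|x_t\|-\tan\vartheta\cdot\Big(\angle(x_t,v_i)+\sum_{i\le j<P}\angle(v_j,v_{j+1})\Big).
\]
By Proposition \ref{prop:track}, $\Psi_t\ge-O(1)$ whenever $\|x_t\|=1$, and in particular for $t=2$. By Lemma \ref{lem:steer}, a steering round either ends with $\|x_{t+1}\|=1$ or does not decrease $\Psi$. In a cutting round, the choice of $\vartheta$ gives
\begin{equation}\label{eq:cut}
\dist(x_t,K_i)\asymp\|x_t\|/M .
\end{equation}
The projection then turns $x_t$ by an angle $O(1/M)$ and multiplies its norm by the cosine of that angle. By the triangle inequality, passing to the next phase lowers $\Psi$ by at most $O(M^{-2})$. There are at most $P\le M^2$ cutting rounds. Hence $\Psi_t\ge-O(1)$, and so $\|x_t\|\gtrsim1$, in every round of every phase.

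Take $M$ to be the largest $2^m$-th power not exceeding $cT/R$, for a small $c=c(d)>0$. If $c_d$ is small enough, then $M$ is large and $M\asymp T/R$. Also $P\le M^2\le T/4$, because $R\ge\sqrt T$.

If all the phases are completed, \eqref{eq:cut} gives $\CCV\gtrsim P/M=M^{\alpha_d}$. Otherwise, there are at least $T/2$ steering rounds. In each of them $f_t(x_t)-f_t(0)=\|x_t\|\sin\vartheta\gtrsim1/M$. The origin is feasible and all the other costs vanish, so $\Reg\gtrsim T/M\ge R/c$. The implied constant does not depend on $c$, so the regret exceeds $R$ when $c$ is small enough.
\end{proof}

\subsection{Construction of the step-size rule}

The rule keeps an \emph{account}, a positive affine function $\sigma$ that records how much additional regret it can afford against each comparator. It works in stages. In each stage it selects a set $U$ of comparators against which the account is low, and it ignores every gradient that causes no regret against $U$. A cut that passes far from some point of $U$ will increase the account, and this can happen only a limited amount. Declining to move while a loss budget permits is also a feature of the algorithms in \cite{SC26} and of the earlier work discussed there.

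\paragraph{The set $U$.}
For a convex body $S$ and an affine function $\sigma>0$ on $S$, put $\Phi(S,\sigma)=\int_S\sigma(u)^{-d-1}du$. The following lemma combines the centre of gravity method \cite{L65} with a projective rescaling in the spirit of \cite{K84}. We use two classical facts about a $d$-dimensional convex body. A nonnegative affine function on it is at most $d+1$ times its value at the centroid (Minkowski). A closed halfspace that contains the centroid contains at least $1/e$ of the volume (Gr\"unbaum \cite{G60}).

\begin{lemma}\label{lem:core}
There is $\beta=\beta(d)\in(0,1/4)$ such that, for all $S$ and $\sigma$ as above, there are a convex body $U\subseteq S$ and a number $\bar\sigma>0$ with the following properties.
\begin{enumerate}
\item[(a)] $\bar\sigma/(d+1)\le\sigma\le2\bar\sigma$ on $U$.
\item[(b)] Let $S'\subseteq S$ be a convex body, and let $\xi$ be affine with $|\xi|\le2\beta\sigma$ on $S$. Suppose that either (i) $U\not\subseteq S'$, or (ii) $\max_S|\xi|/\sigma\ge\beta$ and $\xi\ge-\beta^2\sigma$ on $U$. Then $\Phi(S',\sigma+\xi)\le(1-\beta/4)\,\Phi(S,\sigma)$.
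\end{enumerate}
\end{lemma}

\begin{proof}
The projective map $\pi(u)=(u,1)/\sigma(u)$ sends $S$ to a convex body $K$ in a hyperplane of $\R^{d+1}$. If $h$ is affine on $S$, then $h/\sigma$ is affine as a function on $K$. For $S'\subseteq S$, the volume of $\pi(S')$ is a fixed multiple of $\Phi(S',\sigma)$, since the cone with base $\pi(S')$ and apex $0$ has volume $\Phi(S',\sigma)/(d+1)$. Let $\pi(c)$ be the centroid of $K$, and set
\[
U=\pi^{-1}\big(\tfrac12(K+\pi(c))\big),\qquad\bar\sigma=\sigma(c).
\]
The positive affine function $1/\sigma$ on $K$ is at most $(d+1)/\bar\sigma$, and it is at least $1/(2\bar\sigma)$ on $\pi(U)$. This is (a).

In case (i), a halfspace disjoint from $\pi(S')$ contains a point $\frac12(Y+\pi(c))$ with $Y\in K$. That point is the centroid of $\frac12(Y+K)\subseteq K$. The ratio of the two values of $\Phi$ is therefore at most $(1-2\beta)^{-d-1}(1-2^{-d}/e)$.

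In case (ii), let $\zeta=\xi/\sigma$, and let $\bar\zeta$ be its mean over $K$. The hypothesis on $U$ says that $\zeta+\bar\zeta+2\beta^2\ge0$ on $K$. By Minkowski's bound, this function is at most $2(d+1)(\bar\zeta+\beta^2)$. Hence $\beta\le\max_K|\zeta|\le(2d+1)\bar\zeta+O(\beta^2)$. The ratio is at most the mean of $(1+\zeta)^{-d-1}$ over $K$, which is
\[
1-(d+1)\bar\zeta+O(\beta^2)\le1-\beta/2+O(\beta^2).
\]
Both bounds are at most $1-\beta/4$ when $\beta$ is small.
\end{proof}

\paragraph{Notation for one round.}
Since $S_t$ may have no volume, let $\tilde S_t=S_t+\tau\BB\subset2\BB$, where $\tau=T^{-4}$. Define the affine functions of $u$
\[
\ell_t(u)=\ip{\nabla_t}{x_t-u},\qquad
\delta_t^{y}(u)=\tfrac12\big(\|x_t-u\|^2-\|y-u\|^2\big),\qquad\delta_t=\delta_t^{x_{t+1}} .
\]
Let $q_t=\PP_{S_t}(x_t)$ and $p_t=\|x_t-q_t\|$, so that $(g_t(x_t))^+\le p_t$. Put $\lambda_t(u)=\ip{x_t-q_t}{q_t-u}/p_t$, with $\lambda_t=0$ if $p_t=0$. Then $\lambda_t(x_t)=-p_t$, while $\lambda_t\ge0$ on $S_t$ and $\lambda_t\ge-\tau$ on $\tilde S_t$. Since $\delta_t^{q_t}=p_t\lambda_t+p_t^2/2$ and $p_t\le2$,
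\begin{equation}\label{eq:h}
h_t:=\delta_t^{q_t}+4\tau\ \ge\ p_t|\lambda_t|+p_t^2/2\qquad\text{on }\tilde S_t .
\end{equation}

\paragraph{Step sizes.}
The point $x_1$ is arbitrary, and the first stage has the constant account $\sigma=8/\beta$. A stage that begins in round $s$ with account $\sigma$ takes $U$ and $\bar\sigma$ from Lemma \ref{lem:core} for $(\tilde S_{s-1},\sigma)$, and sets $\kappa=\beta^2\bar\sigma/(4d+4)$. In round $t$ of this stage, let
\[
\varrho_t=\frac1T+\min_{s\le j\le t}\ \max_{u\in U}\|x_j-u\|,\qquad\mu_t=\frac{\kappa}{\varrho_t},\qquad\gamma_t=\frac1{R+\mu_t}.
\]
\begin{itemize}
\item If $\ell_t\le0$ on $U$, the round is \emph{idle}. Set $\eta_t=0$, $\hat\ell_t=\ell_t$ and $\Delta_t=2/R-\hat\ell_t$.
\item Otherwise, the round is \emph{active}. Let $q_t'=\PP_{S_t}(x_t-2\gamma_t\nabla_t)$ and $e_t=(\delta_t^{q_t'}-\delta_t^{q_t})/(2\gamma_t)$. Identify affine functions with their coefficient vectors. Choose a sign $\chi_t$ such that $\chi_te_t$ has nonpositive inner product with the sum of $\chi_je_j$ over the earlier active rounds of all stages. Set
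\[
\eta_t=(1+\chi_t)\gamma_t,\qquad\hat\ell_t=\ell_t+\chi_te_t,\qquad\Delta_t=2/R-\mu_t\gamma_t\hat\ell_t .
\]
\end{itemize}
Let $\xi_t=\sum_{j=s}^t\Delta_j$. The stage ends after round $t$ if $U\not\subseteq\tilde S_t$ or $\max_{\tilde S_{s-1}}|\xi_t|/\sigma\ge\beta$. The next stage then has the account $\sigma+\xi_t+8/\beta$.

The signs follow the greedy strategy for vector balancing \cite{S77}. We use the steps $0$ and $2\gamma_t$ in place of $\gamma_t$ because a gradient step alone may carry an infeasible $x_t$ into $S_t$, and the violation would then earn nothing for the account.

\subsection{Properties of the step-size rule}

We have $\|q_t-q_t'\|\le2\gamma_t$. So on $2\BB$ we have $|\ell_t|\le3$, $|e_t|\le3$ and $|\Delta_t|\le8$. By induction over the stages, $\sigma\ge8/\beta$ and $|\xi_t|\le2\beta\sigma$ on $\tilde S_{s-1}$ in every round of every stage. The rule is thus well defined. Also $\bar\sigma\lesssim T$, so that $\mu_t\lesssim T^2$ and
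\begin{equation}\label{eq:small}
(R+\mu_t)(\gamma_t^2+4\tau)\le2/R .
\end{equation}

The obtuse angle property of the projection gives, in an active round,
\begin{equation}\label{eq:ogd}
\delta_t^{q_t'}\ge2\gamma_t\ell_t-2\gamma_t^2-4\tau\qquad\text{on }\tilde S_t .
\end{equation}
In such a round $\delta_t=\frac12(\delta_t^{q_t}+\delta_t^{q_t'})+\gamma_t\chi_te_t$, whereas in an idle round $\delta_t=\delta_t^{q_t}$. Therefore, on $\tilde S_t$,
\begin{equation}\label{eq:step}
\delta_t-\tfrac12h_t+\gamma_t^2+4\tau\ \ge\
\begin{cases}\gamma_t\hat\ell_t,&t\text{ active},\\0,&t\text{ idle}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:account}
If round $t$ belongs to the stage that begins in round $s$, and $U\subseteq\tilde S_t$, then
\[
\xi_t\ge\tfrac12\sum_{j=s}^t\mu_jh_j-\beta^2\sigma\qquad\text{on }U.
\]
\end{proposition}

\begin{proof}
For $s\le j\le t$, \eqref{eq:small} and \eqref{eq:step} give $\Delta_j\ge\mu_j(h_j/2-\delta_j)$ on $U$. For idle rounds this uses $\ell_j\le0$ on $U$. Fix $u\in U$. The sequence $\mu_j$ is nondecreasing, and $\|x_j-u\|\le\varrho_j$ whenever $j=s$ or $\mu_j>\mu_{j-1}$. Summation by parts and $\varrho_s\le4$ yield
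\[
\sum_{j=s}^t\mu_j\delta_j(u)\le\frac\kappa2\Big(\varrho_s+\sum_{j=s+1}^t\varrho_j^2\big(\varrho_j^{-1}-\varrho_{j-1}^{-1}\big)\Big)
\le\frac\kappa2\Big(\varrho_s+\sum_{j=s+1}^t(\varrho_{j-1}-\varrho_j)\Big)\le4\kappa .
\]
Finally, $4\kappa\le\beta^2\sigma(u)$ by Lemma \ref{lem:core}(a).
\end{proof}

\begin{proposition}\label{prop:stages}
There are $O(\log T)$ stages.
\end{proposition}

\begin{proof}
When a stage ends, Lemma \ref{lem:core}(b) applies with $S'=\tilde S_t$ and $\xi=\xi_t$. Indeed, if (i) fails, then (ii) holds by Proposition \ref{prop:account} and \eqref{eq:h}. Adding $8/\beta$ to the account lowers $\Phi$ further. So $\Phi(\tilde S_{s-1},\sigma)$ falls by a factor $1-\beta/4$ from each stage to the next. It is $O(1)$ at the start. It is always $\gtrsim\tau^dT^{-d-1}$, since $\tilde S_{s-1}$ contains a ball of radius $\tau$ and $\sigma\lesssim T$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:upper}}

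\begin{proof}
\textbf{Regret.} Fix $u\in S_T$. In an active round, write $\hat\ell_t=R\gamma_t\hat\ell_t+\mu_t\gamma_t\hat\ell_t$. By \eqref{eq:h}, \eqref{eq:small} and \eqref{eq:step}, rounds of both kinds satisfy
\[
\hat\ell_t(u)\le R\,\delta_t(u)+4/R-\Delta_t(u).
\]
The sum of the $\delta_t(u)$ telescopes and is at most $2$. The account stays positive at $u$, and it receives $8/\beta$ per stage besides the increments $\Delta_t$. Hence $\sum_t\Delta_t(u)\ge-O(\log T)$. The choice of signs gives $\|\sum\chi_te_t\|^2\le\sum\|e_t\|^2\lesssim T$. By convexity of the $f_t$,
\[
\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_t\ell_t(u)\le2R+4T/R+O(\log T)+O(\sqrt T)\lesssim R .
\]

\textbf{CCV.} Let $Z=\sum_tp_t$ and $L=Z+2T/R\in[1,4T]$. Since $\|x_{t+1}-x_t\|\le p_t+2/R$, the whole path has length at most $L$. Fix a stage and set aside its last round, for which $p_t\le2$. In all its other rounds, $U\subseteq\tilde S_t$. We check the hypotheses of Theorem \ref{thm:geom} for these rounds, with $I=\{t:p_t>0\}$. Each $\lambda_t$ is nonnegative at all later iterates, because they lie in $S_t$.

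For hypothesis 1, if $x_{t+1}=q_t$, then every $c_t\in U$ works by \eqref{eq:h}. Otherwise, the round is active and $x_{t+1}=q_t'$. Then some $c_t\in U$ has $\ell_t(c_t)>0$, and \eqref{eq:ogd} gives $\delta_t(c_t)\ge-2/R^2-4\tau\ge-3/T$.

For hypothesis 2, combine Proposition \ref{prop:account} with $\xi_t\le2\beta\sigma$ and Lemma \ref{lem:core}(a). This gives $\sum_th_t(u)/\varrho_t\lesssim1$ for every $u\in U$. Take $u$ to be the centroid of $U$. By \eqref{eq:h} and Minkowski's bound, $p_tW_t\le2\max_Uh_t\le2(d+1)h_t(u)$. The hypothesis follows, since $\varrho_t$ is at most the denominator that appears in it.

Theorem \ref{thm:geom} and Proposition \ref{prop:stages} now give
\[
Z\lesssim(Z+T/R)^{\alpha_d}\log^3T .
\]
If $Z\le T/R$, then $Z\lesssim(T/R)^{\alpha_d}\log^3T$. Otherwise, $Z^{1-\alpha_d}\lesssim\log^3T$. As $\CCV\le Z$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:geom}}\label{sec:geom}

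We first bound the total amount by which a concave function can be lowered at a moving point. We then split the cuts into $O(\log^2T)$ classes, and find coordinates in which that bound applies to each class. The \emph{variation} of a sequence is the sum of the distances between its consecutive terms.

\subsection{Decreasing sequences of concave functions}

\begin{lemma}\label{lem:roof}
Let $m\ge0$. Let $\phi_0\ge\phi_1\ge\dots\ge\phi_N$ be concave $C$-Lipschitz functions on $\R^m$ with $|\phi_t(0)|\le C$, and let $z_1,\dots,z_N\in[-C,C]^m$. Suppose that the $j$th coordinate of $(z_t)$ has variation at most $\Lambda_j$, where $\Lambda_1\ge\dots\ge\Lambda_m\ge1$. Then, with $C'$ depending only on $m$ and $C$,
\[
\sum_{t=1}^N(\phi_{t-1}-\phi_t)(z_t)\le C'\,\Pi,\qquad\Pi=\prod_{j=1}^m\Lambda_j^{2^{-j}} .
\]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, the sum telescopes. Let $m\ge1$. By scaling, assume that $C=1$, and put $Q=[-1,1]^m$. The functions $\phi_t^*(\xi)=\max_{z\in Q}(\phi_t(z)-\ip{\xi}{z})$ are convex, uniformly bounded on $Q$, and nonincreasing in $t$. Since the supergradients of $\phi_t$ lie in $Q$,
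\begin{equation}\label{eq:dual}
\phi_t(z)=\min_{\xi\in Q}\big(\phi_t^*(\xi)+\ip{\xi}{z}\big),\qquad z\in Q .
\end{equation}
Fix positive integers $k_1,\dots,k_m$. The \emph{walls} $\{\xi\in Q:\xi_j=i/k_j\}$, for $j\le m$ and $|i|\le k_j$, divide $Q$ into cells. Let $\phi_t^{j,i}$ be the minimum in \eqref{eq:dual} restricted to one wall, and put
\[
\bar\phi_t=\min_{j,i}\phi_t^{j,i},\qquad E_t=\bar\phi_t-\phi_t .
\]

Let $z$ be an interior point of $Q$ at which $\phi_t$ and $\bar\phi_t$ are differentiable. In each of the two minimizations, any minimizer equals the corresponding gradient. Take a closed cell that contains $\nabla\phi_t(z)$. The segment from $\nabla\phi_t(z)$ to any point of a wall meets the boundary of this cell, and the convex objective is nondecreasing along that segment. So $\nabla\bar\phi_t(z)$ lies in the same cell. Hence the bounded Lipschitz function $E_t$ satisfies $|\partial_jE_t|\le1/k_j$ almost everywhere on $Q$, and
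\[
\sum_t(E_t-E_{t-1})(z_t)=E_N(z_N)-E_0(z_1)+\sum_{t<N}\big(E_t(z_t)-E_t(z_{t+1})\big)\le O(1)+\sum_j\frac{\Lambda_j}{k_j}.
\]

Next, $\bar\phi_{t-1}-\bar\phi_t\le\sum_{j,i}(\phi_{t-1}^{j,i}-\phi_t^{j,i})$, because every term on the right is nonnegative. After subtracting the fixed linear term in the $j$th coordinate, $(\phi_t^{j,i})_t$ is a sequence of functions of the other $m-1$ coordinates to which the induction hypothesis applies. Let $\Pi_j$ be the product formed from the list with $\Lambda_j$ deleted. Then
\[
\sum_t(\phi_{t-1}-\phi_t)(z_t)=\sum_t(\bar\phi_{t-1}-\bar\phi_t)(z_t)+\sum_t(E_t-E_{t-1})(z_t)\lesssim\sum_j\Big(k_j\Pi_j+\frac{\Lambda_j}{k_j}\Big).
\]
With $k_j=\lceil\sqrt{\Lambda_j/\Pi_j}\rceil$, this is $\lesssim\sum_j(\Pi_j+\sqrt{\Lambda_j\Pi_j})$. Each of $\Pi_j$ and $\sqrt{\Lambda_j\Pi_j}$ is a product of distinct members of the list, raised to distinct exponents among $2^{-1},\dots,2^{-m}$. By the rearrangement inequality, both are at most $\Pi$.
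\end{proof}

\subsection{Splitting the cuts into classes}

Let $w=L^{-\alpha_d}\in[1/L,1]$, and let $\theta=\theta(d)>0$ be a small constant. Choose $u_0,u_1\in U$ at distance $D=\mathrm{diam}\,U$, and put $r_t=\max_{i}\|x_t-u_i\|\in[D/2,3]$. The denominator in hypothesis 2 is at most $T^{-1}+3r_t$.

The rounds with $r_t\le1/T$ thus have $\sum p_t^2\lesssim1/T$, and contribute $O(1)$ to $\sum p_t$ by Cauchy--Schwarz. The rounds with $r_t>1/T$ and $W_t>\theta wr_t$ contribute $O(1/w)=O(L^{\alpha_d})$. It remains to treat the rounds with $r_t>1/T$ and $W_t\le\theta wr_t$.

Split these rounds according to which $u_i$ attains $r_t$, and according to the power of two $r$ with $r\le r_t<2r$. Move the origin to this $u_i$, take the first coordinate axis through the other one, and \emph{divide all lengths by $r$}. Write vectors as $x=(x',x'')\in\R\times\R^{d-1}$, and write $\lambda_t(x)=\lambda_t(0)+\ip{n_t}{x}$. With $\rho=D/r\le4$, we now have $U\subseteq\rho\BB$, and the rounds under consideration satisfy
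\begin{equation}\label{eq:flat}
1\le\|x_t\|<2,\qquad p_t+|\lambda_t(0)|\le2\theta w,\qquad\rho\,|n_t'|\le4\theta w .
\end{equation}

Let $\nu=\min(1,w/\rho)\ge w/4$, with $\nu=1$ if $\rho=0$. Split further according to the number $H\in\{\nu,2\nu,4\nu,\dots\}$ with $H\le\nu+\|x_t''\|<2H$. Note that $\nu\le H\le3$. The vectors
\[
X_t=(\nu x_t',\,x_t'')/H,\qquad A_t=(n_t'/\nu,\,n_t'')
\]
have norm $\asymp1$, with constants independent of $\theta\le1/4$. They satisfy
\begin{equation}\label{eq:pair}
\lambda_s(x_t)=\lambda_s(0)+H\ip{A_s}{X_t}.
\end{equation}
By \eqref{eq:flat}, $|\ip{A_t}{X_t}|\le8\theta$. For small $\theta$, Lagrange's identity
\[
\|X\|^2\|A\|^2-\ip{A}{X}^2=\sum_{a<b}(X^aA^b-X^bA^a)^2
\]
therefore provides \emph{distinct} coordinates $a,b$ with $|X_t^a|\asymp1$ and $|A_t^b|\asymp1$, again with constants independent of $\theta$. Split one last time according to $a$, $b$ and the signs of $X_t^a$ and $A_t^b$. In all, there are $O(\log^2T)$ classes. We record that
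\begin{equation}\label{eq:one}
1\in\{a,b\}\quad\Longrightarrow\quad\nu\asymp H .
\end{equation}
For $a=1$, this holds because $|X_t^1|\le2\nu/H$. For $b=1$, it holds because \eqref{eq:flat} gives $|A_t^1|\le4\theta$ unless $\nu=1$.

\subsection{Bounding the contribution of one class}

Fix a class. From here on, $s$ and $t$ range over it, and variations are taken along it.

\noindent\textbf{Coordinates.} Put
\[
\omega_t=\frac{(x_t',\,x_t''/H)}{|X_t^a|},\qquad\zeta_t=\frac1{\|x_t\|}.
\]
These are bounded, and the coordinate $\omega_t^a$ is the same for all $t$. The rescaled path has length at most $L/r$, so $(\omega_t)$ has variation $O(L/(rH))$, and $(\zeta_t)$ has variation $V\lesssim L/r$.

Hypothesis 1 gives a second bound on $V$. Every step of the rescaled path satisfies
\[
\|x_{j+1}\|^2-\|x_j\|^2\le2\rho\|x_{j+1}-x_j\|+\frac{6}{Tr^2}.
\]
So the increases of $\|x_j\|^2$ sum to at most $2\rho L/r+6/r^2$, and the same is true along any subsequence. Along the class, $\|x_t\|^2\in[1,4]$, so the decreases exceed the increases by at most $3$. Since $r\le3$,
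\begin{equation}\label{eq:V}
V\lesssim\rho L/r+r^{-2}.
\end{equation}

\noindent\textbf{The cuts as graphs.} Dividing \eqref{eq:pair} by $H|X_t^a|$ gives $\lambda_s(x_t)/(H|X_t^a|)=G_s(\omega_t,\zeta_t)$, where
\[
G_s(\omega,\zeta)=\frac{n_s'}{H}\,\omega'+\ip{n_s''}{\omega''}+\frac{\lambda_s(0)}{H}\,\Gamma(\omega,\zeta),\qquad
\Gamma(\omega,\zeta)=\zeta\sqrt{(\omega')^2+H^2\|\omega''\|^2}.
\]
At the points $\omega_t$, the square root equals $\|x_t\|/|X_t^a|\asymp1$. Multiply $\Gamma$ by smooth cutoffs in $(\omega,\zeta)$ and in the quantity under the root, both equal to $1$ at all the points $(\omega_t,\zeta_t)$. We may then assume that $\Gamma$ and its first and second derivatives are $O(1)$ everywhere, uniformly in $H\le3$.

The coefficient of $\Gamma$ is at most $2\theta w/H\le8\theta$ in absolute value. So, for small $\theta$, and using \eqref{eq:one} if $b=1$, the derivative $\partial G_s/\partial\omega^b$ has absolute value $\asymp1$ everywhere and has the same sign for all $s$.

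Freeze $\omega^a$. Let $y=\pm\omega^b$, with the sign chosen so that $G_s$ decreases in $y$. Let $z\in\R^{d-1}$ consist of the other $d-2$ coordinates of $\omega$, with $\omega'$ last if it is among them, followed by $\zeta$. By the implicit function theorem, $\{G_s\ge0\}=\{y\le\psi_s(z)\}$ for a smooth function $\psi_s$, which is $O(1)$ on a bounded box containing all the $z_t$. Thus
\begin{equation}\label{eq:graph}
y_t\le\psi_s(z_t)\quad(s<t),\qquad p_t\lesssim H\big(y_t-\psi_t(z_t)\big).
\end{equation}
We have $|n_s'|\le\nu$ and $w\le4\nu$, and the Hessian of $G_s$ is $O(w/H)$. Implicit differentiation therefore gives
\[
\|\nabla^2\psi_s\|\lesssim\frac wH,\qquad|\partial_j\psi_s|\lesssim m_j,\qquad\text{where }(m_1,\dots,m_{d-1})=\Big(1,\dots,1,\frac\nu H,\frac wH\Big).
\]
If $\omega'$ is not a coordinate of $z$, the entry $\nu/H$ is justified by \eqref{eq:one}. For $d=2$, the list consists of $w/H$ alone.

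\noindent\textbf{Applying Lemma \ref{lem:roof}.} For a large constant $C$, subtract $C(w/H)\|z\|^2$ from every $\psi_s$, and $C(w/H)\|z_t\|^2$ from every $y_t$. This makes the $\psi_s$ concave. It preserves \eqref{eq:graph}, and it preserves the bounds on the partial derivatives over the box, since $w/H\lesssim m_j$. Next, multiply the $j$th coordinate of $z$ by $m_j$, and extend each $\psi_s$ from the resulting box to $\R^{d-1}$ as the infimum of its tangent planes. The $\psi_s$ are now concave and $O(1)$-Lipschitz.

Number the rounds of the class consecutively. Let $\phi_0=\max_ty_t=O(1)$ be a constant function, and let $\phi_t=\min(\phi_{t-1},\psi_t)$. By \eqref{eq:graph}, $p_t\lesssim H(\phi_{t-1}-\phi_t)(z_t)$. Up to constants, the variations of the coordinates are at most
\[
\Lambda_1=\dots=\Lambda_{d-3}=\frac L{rH},\qquad\Lambda_{d-2}=\frac\nu H\cdot\frac L{rH},\qquad\Lambda_{d-1}=1+\frac wH\,V .
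\]
This list is nonincreasing up to constants, because $V\lesssim L/r$, $\nu\gtrsim w\ge1/L$ and $r,H\le3$.

Put $\epsilon=2^{2-d}$. For $d\ge3$, the last two exponents in Lemma \ref{lem:roof} are $\epsilon$ and $\epsilon/2$, and the first $d-2$ exponents sum to $1-\epsilon$. Undoing the scaling by $r$, we find that the class contributes to $\sum p_t$ at most a constant times
\begin{equation}\label{eq:class}
rH\Big(\frac L{rH}\Big)^{1-\epsilon}\Big(\frac\nu H\Big)^{\epsilon}\Lambda_{d-1}^{\epsilon/2}=L^{1-\epsilon}\big(r^2\nu^2\Lambda_{d-1}\big)^{\epsilon/2}.
\end{equation}
For $d=2$, the lemma gives $rH\Lambda_1^{1/2}$. Up to a constant this is again \eqref{eq:class}, since $\epsilon=1$, and $\nu\asymp H$ by \eqref{eq:one}.

Finally, by \eqref{eq:V}, $\nu\le H$ and $\nu\rho\le w$,
\[
r^2\nu^2\Lambda_{d-1}\lesssim1+\frac{\nu^2w}{H}(\rho L+1)\lesssim1+w^2L .
\]
For $d\ge3$, we have $\alpha_d=1-\epsilon\ge1/2$, so $w^2L\le1$ and \eqref{eq:class} is $O(L^{\alpha_d})$. For $d=2$, we have $w^2L=L^{1/2}$, and \eqref{eq:class} is $O(L^{1/4})=O(L^{\alpha_2})$. Summing over the $O(\log^2T)$ classes proves Theorem \ref{thm:geom}. \qed

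\begin{thebibliography}{99}

\bibitem{BMV26a} H.~Balasundaram, K.~K.~Mahendran and R.~Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

\bibitem{BMV26b} H.~Balasundaram, K.~K.~Mahendran and R.~Vaze. Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.

\bibitem{CB23} C.~Criscitiello and N.~Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959, 2023.

\bibitem{G60} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

\bibitem{K84} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.

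\bibitem{L65} A.~Yu.~Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.

\bibitem{SC26} D.~Sarkar and A.~Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

\bibitem{SS26} D.~Sarkar and A.~Sinha. Improved guarantees for constrained online convex optimization via self-contraction. arXiv preprint, 2026.

\bibitem{SV24} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

\bibitem{SV25} A.~Sinha and R.~Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. arXiv preprint, 2025.

\bibitem{S77} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23, 1977.

\bibitem{VS25} R.~Vaze and A.~Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv preprint, 2025.

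\bibitem{Z03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
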